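# The Price of Replacing Eligibility Traces: An Exact Trade-Off Between Values and Value Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Sutton (1996) showed that first-visit Monte Carlo, the method underlying replacing traces, has lower long-run error at each state than every-visit Monte Carlo, the method underlying accumulating traces. Decisions, however, depend on differences between values. We determine how far their result extends to differences, for undiscounted absorbing Markov chains and long-run mean squared error. We consider every method that estimates each state's value from that state's own returns. Such a method can be within a factor $a$ of first-visit on all values, and within a factor $b$ of every-visit on all differences of two values, on all chains, if and only if $b\ge1$ and $(a-1)(2b-1)\ge 1$. Thus any method that keeps the whole advantage of replacing traces is unboundedly worse than accumulating traces on some differences. We also find the exact trade-off under any bound on the probability of revisiting a state. The whole boundary is attained by offline TD(1) with a dutch trace whose parameter is set from visit counts. For comparisons among three states there is no trade-off: a method that improves at all on the worst-case value error of every-visit is not within any finite factor of it.

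**Keywords:** reinforcement learning, eligibility trace, Monte Carlo method, Markov chain, lower bound

## 1. Eligibility Traces and Repeated Visits

An eligibility trace must say what happens when a state is visited again. An accumulating trace adds 1 to the old trace, and a replacing trace discards the old trace. With no decay or discounting, both are cases of

$$e_{t+1}(s)=\begin{cases}e_t(s)&\text{if } s\ne s_t;\\ \theta e_t(s)+1&\text{if } s=s_t,\end{cases}\tag{1}$$

with $\theta=1$ and $\theta=0$ respectively. Intermediate values give the tabular form of the *dutch trace* (van Seijen & Sutton, 2014; van Seijen et al., 2016). That trace was derived to make an online algorithm agree with a forward view, and there $1-\theta$ is the step size.

Singh and Sutton (1996) identified accumulating and replacing TD(1) with every-visit and first-visit Monte Carlo (MC). They proved that first-visit MC eventually has the smaller mean squared error (MSE). The limiting ratio is $1+P_s$, where $P_s$ is the probability of revisiting $s$. They raised the possibility of a combined estimator that always has the lower error, and they speculated that the first-visit estimate is always the more useful of the two.

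Their analysis treats one state at a time. An agent choosing between two successor states needs $V(s)-V(u)$, and errors common to the two estimates cancel. We show that the gain at single states is paid for by a loss of this cancellation, and we find the exact rate of exchange.

Most later comparisons have been between MC and temporal-difference (TD) methods. Singh and Dayan (1998) gave formulas for MSE curves on a specified chain, and Grünewälder and Obermayer (2011) studied optimal unbiased estimation. Cheikhi and Russo (2023) stressed the importance of value differences and showed that batch TD can estimate them far better than first-visit MC. The work closest to ours is a recent preprint on stationary distributions (*Transition counts*, arXiv:2612.42987). It derives joint Gaussian limits for visit-weighted estimates of hitting times, and compares the first-visit and every-visit covariances for particular linear combinations. We claim no novelty for limit formulas of that kind. What is new here, to our knowledge, is the sharp comparison over all chains, the lower bounds over all MC methods, and the optimality of dutch traces.

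Section 2 defines the methods and gives an example. Section 3 presents the results, whose complete proofs are in the Appendix.

## 2. TD(1) and Monte Carlo Prediction Methods

A *chain* has finitely many states, a starting distribution, and a terminal state $T$ that is reached with probability one. We allow a trial to start in $T$; an extra starting state would have the same effect. The distribution of each reward depends only on its transition and has finite moments of all orders. There is no discounting, and trials are independent. The *return* following a visit is the total reward from then until termination, and the value $V(s)$ is its expectation.

Let $h_s>0$ be the probability that a trial visits the nonterminal state $s$, and let $P_s$ be the probability of returning to $s$ from $s$. For $0<q\le1$, let $\mathcal C_q$ be the class of chains with $P_s\le q^2$ for all $s$. Thus $\mathcal C_1$ contains all chains.

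### 2.1. Monte Carlo Methods

The *record* of a trial for $s$ is the ordered list, possibly empty, of the returns following its visits to $s$. This is the information retained by Singh and Sutton's two-state abstracted chain.

An *MC method* $A$ specifies, for every state name $s$ and every $n$, a measurable function $V_n^A(s)$ of the first $n$ records for $s$. The method is not told the chain. It may be biased or nonlinear, may adapt to the data, and may use different functions for different states.

For a vector of coefficients $c$, define the *long-run error*

$$L^A(c)=\limsup_{n\to\infty}\; n\,E\Big\{\Big(\sum_s c_s\big(V_n^A(s)-V(s)\big)\Big)^2\Big\}.$$

We write $L^A(s)$ for the error of one value and $L^A(s-u)$ for the error of a difference. The superscripts $F$ and $E$ denote first-visit and every-visit MC.

For finite $a,b\ge0$, we say that $A$ has *value factor* $a$ on $\mathcal C_q$ if

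$$L^A(s)\le a\,L^F(s)$$

for every chain in $\mathcal C_q$ and every state. It has *difference factor* $b$ on $\mathcal C_q$ if

$$L^A(s-u)\le b\,L^E(s-u)$$

for every chain in $\mathcal C_q$ and every pair of states. The first number measures how much of the benefit of replacing traces is kept. The second measures how much can be lost by giving up accumulating traces.

### 2.2. Dutch MC

Fix $\tau\in[0,1]$ and put

$$\theta(P)=\frac{1-\tau}{1-\tau P}.$$

Before each trial, estimate $P_s$ by

$$\hat P_s=1-\frac{\text{number of earlier trials that visited } s}{\text{number of visits to } s \text{ in earlier trials}},$$

or by 0 if there have been no visits.

*Dutch MC($\tau$):* Give the return following the $j$th visit to $s$ in this trial the weight $\theta(\hat P_s)^{j-1}$. Estimate $V(s)$ by the weighted average of all its returns so far, or by 0 if there are none.

Here $0^0=1$. Dutch MC(0) is every-visit MC and Dutch MC(1) is first-visit MC. We write $L^\tau$ for the long-run error.

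This method is offline TD(1) with the trace (1), cleared between trials. The $j$th visit raises the trace by $\theta^{j-1}$. If $R_j$ is the return following that visit, the trace-weighted TD errors of a trial therefore telescope to $\sum_j\theta^{j-1}(R_j-V_{\rm old}(s))$. Taking the step size to be the reciprocal of the total weight so far gives the weighted average. Only a constant number of quantities is stored per state.

### 2.3. A Simple Example

Suppose trials start in $s$ and alternate between $s$ and $u$, continuing with probability $q$ at each step. If the alternation stops at $s$, a final reward of $\pm1$ is decided by a fair coin. All other rewards are zero. Table 1 gives the errors, calculated from equation (A.7) below.

*Table 1.* Long-run errors in the example, for $q=0.99$.

| Method | Either value, relative to first-visit | Difference, relative to every-visit |
|---|---|---|
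| First-visit MC | 1 | 100 |
| Dutch MC(1/3) | 1.49 | 1.49 |
| Every-visit MC | 1.98 | 1 |

Under every-visit MC, the two states give almost the same weight to every trial, because their visit counts differ by at most one. Under first-visit MC, a trial that ends before reaching $u$ enters one estimate with full weight and the other not at all. These rare trials dominate the error of the difference.

## 3. Analytic Comparison of Monte Carlo Methods

We first bound the errors of Dutch MC on an arbitrary chain. We then show that no MC method has better guarantees.

### 3.1. Upper Bounds

Define

$$D_\tau(P)=1+\frac{P(1-\tau)^2}{1-\tau^2P}.$$

For two distinct states, let $H_{su}$ be the probability of reaching $u$ from $s$, and let $\rho=\sqrt{H_{su}H_{us}}$. Since $\rho^2\le P_s$, we have $\rho\le q$ on $\mathcal C_q$.

THEOREM 1: *For every chain and every $\tau\in[0,1]$,*

$$L^\tau(s)=D_\tau(P_s)\,L^F(s).$$

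*For every $c$ supported on two states $s$ and $u$,*

$$L^\tau(c)\le\frac{L^E(c)}{1-\tau\rho}.$$

**Proof:** The joint error of two estimates is a nonnegative combination of four $2\times2$ matrices. Our choice of $\theta(P)$ makes their off-diagonal entries depend on the chain only through $\rho$, and strict alternation is then the worst case. See Appendix A.2. ■

COROLLARY 1a: *For $q<1$, the smallest difference factor of first-visit MC on $\mathcal C_q$ is $1/(1-q)$.*

The example of Section 2.3 attains this factor. For $q$ near 1 it is about twice the expected number of visits to $s$. So if usefulness is measured by accuracy in comparing states, the first-visit estimate is not always the more useful one.

The loss requires some tendency to alternate. For $x,y\in\{s,u\}$, let $Q_{xy}$ be the probability, starting from $x$, that there is a later visit to $\{s,u\}$ and that the first such visit is to $y$.

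COROLLARY 1b: *If $Q_{ss}Q_{uu}\ge Q_{su}Q_{us}$, then $L^F(c)\le L^E(c)$ for every $c$ supported on $s$ and $u$.*

This is also proved in Appendix A.2. The condition holds if both states have self-transition probability at least $1/2$. It also holds if $s$ and $u$ are state-action pairs with the same state under a fixed stationary policy, because the rows of $Q$ are then proportional. In these cases Singh and Sutton's conclusion does extend to differences.

### 3.2. The Exact Trade-Off

Our main result is the following. We write $x_+=\max(x,0)$.

THEOREM 2: *Let $0<q\le1$. There is an MC method with value factor $a$ and difference factor $b$ on $\mathcal C_q$ if and only if*

$$b\ge1\qquad\text{and}\qquad(a-1)(2b-1)\ge\big(1-b(1-q)\big)_+^2 .\tag{2}$$

*Whenever (2) holds, Dutch MC($\tau$) with $\tau=\min\{1,(b-1)/(bq)\}$ is such a method.*

**Proof:** Sufficiency follows from Theorem 1. For necessity we use a sequence of chains like the example. The second state of each chain produces records with the same distribution as the first state of the next, so a method cannot tell which role the state is playing. An information inequality constrains the errors on each chain, and summing these inequalities along the sequence gives (2). See Appendix A.4. ■

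COROLLARY 2a: *Over all chains, the attainable pairs are those with $b\ge1$ and $(a-1)(2b-1)\ge1$. The smallest possible value of $\max(a,b)$ is $3/2$, attained by Dutch MC(1/3).*

COROLLARY 2b: *For $q<1$, every MC method with value factor 1 on $\mathcal C_q$ has difference factor at least $1/(1-q)$ there.*

Thus the loss in Corollary 1a cannot be repaired by any MC method that keeps the accuracy of first-visit MC at single states.

### 3.3. Combining the Two Estimators

Every-visit MC is not always the better method for differences. Suppose that $s$ and $u$ each have a self-loop, are always visited in that order, and precede all nonzero rewards. Then first-visit MC estimates their difference with no error at all. One might therefore seek a method that is always close to the better of the two.

THEOREM 3: *Let $q<1$, and let $A$ be an MC method with a finite value factor on $\mathcal C_q$. If*

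$$L^A(s-u)\le b\,\min\{L^F(s-u),\,L^E(s-u)\}$$

*for all chains in $\mathcal C_q$ and all pairs of states, then $b\ge1/(1-q)$. First-visit MC attains this bound.*

**Proof:** See Appendix A.5. ■

Letting $q\to1$ shows that no such combination has a finite factor over all chains.

### 3.4. Comparisons Among Three States

Comparing an action that leads to $s$ with one that leads to $u$ or $u'$ with equal probability requires an estimate of

$$V(s)-\tfrac12V(u)-\tfrac12V(u').\tag{3}$$

Every-visit MC has value factor $1+q^2$ on $\mathcal C_q$. Any improvement on this number has an unbounded cost for (3).

THEOREM 4: *Let $0<q\le1$, and let $A$ be an MC method with value factor $a<1+q^2$ on $\mathcal C_q$. Then there is a chain in $\mathcal C_q$ with four nonterminal states on which the coefficients $c$ of (3) give $L^E(c)=0$ and $L^A(c)>0$.*

**Proof:** If every visit to $s$ is followed by a visit to $u$ or $u'$, the visit counts add, and the every-visit errors cancel to leading order. To reproduce this cancellation, a method must give each trial an influence that is additive in its visit count. That forces the every-visit weighting. See Appendix A.6. ■

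### 3.5. Summary

Table 2 gives the smallest factors over all chains. No MC method improves on an entry in the first two numerical columns without worsening the other entry in that row.

*Table 2.* Worst-case ratios of long-run errors.

| Method | One value, relative to first-visit | Two values, relative to every-visit | Three values, relative to every-visit |
|---|---|---|---|
| Every-visit MC | 2 | 1 | 1 |
| Dutch MC($\tau$), $0<\tau<1$ | $2/(1+\tau)$ | $1/(1-\tau)$ | $\infty$ |
| First-visit MC | 1 | $\infty$ | $\infty$ |

## 4. Conclusions

Replacing traces reduce the long-run error of a single value by a factor of at most two. Among methods that use only each state's own returns, securing all of this gain can cost a factor proportional to the number of visits per trial when two values are compared. Most of the gain can be had at a bounded cost, and dutch traces obtain it at the least possible cost. This gives a statistical reason for dutch traces that is separate from their original derivation. It also suggests setting their parameter from the revisit probability rather than from the step size.

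Our results concern $\lambda=1$, no discounting, tabular estimates, and the limit of many trials. The lower bounds do not cover methods that use more than a state's own returns, such as TD($\lambda$) with $\lambda<1$ or the maximum-likelihood estimate. Whether a similar trade-off governs the choice of trace at $\lambda<1$ is not settled here.

## Appendix A. Proofs of Analytical Results

A random variable $K$ is *geometric($P$)* if $\Pr(K\ge k)=P^{k-1}$ for $k\ge1$.

### A.1. The Long-Run Error of Dutch MC

With $\theta=\theta(P)$, define the normalized trace after $k$ visits by

$$z_P(k)=(1-P\theta)\sum_{j=1}^k\theta^{j-1}.$$

Then $z_P(0)=0$, and $E\{z_P(K)\}=1$ if $K$ is geometric($P$). Let $N_t(s)$ count the visits to $s$ in a trial up to and including time $t$. Let $\sigma^2(x)$ be the variance of $\delta_t=r_{t+1}+V(s_{t+1})-V(s_t)$ given $s_t=x$.

LEMMA 1: *For every chain and every $c$,*

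$$L^\tau(c)=E\Big\{\sum_t\sigma^2(s_t)\Big(\sum_s\frac{c_s}{h_s}\,z_{P_s}(N_t(s))\Big)^2\Big\},\tag{A.1}$$

*where $t$ ranges over the nonterminal steps of one trial.*

**Proof:** Fix $s$. Let $\theta_i$ be the parameter used on trial $i$, and let $R_{ij}$ be that trial's returns from $s$. Put

$$X_i=\sum_j\theta_i^{j-1}(R_{ij}-V(s)),\qquad W_i=\sum_j\theta_i^{j-1}.$$

Once $s$ has been visited, the error of the estimate is $\sum_iX_i/\sum_iW_i$.

The parameter $\theta_i$ depends only on earlier trials, so by the strong Markov property the $X_i$ are martingale differences. They are bounded in absolute value by $Y_i=\sum_j|R_{ij}-V(s)|$, which are identically distributed and have all moments finite. Burkholder's inequality gives $E\{(\sum_{i\le n}X_i)^4\}=O(n^2)$.

By the strong law of large numbers, $\theta_i\to\theta(P_s)$ almost surely. The $W_i$ have bounded second moments and conditional means $h_s/(1-P_s\theta_i)$. Hence, in probability,

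$$\frac1n\sum_{i\le n}W_i\to w_s=\frac{h_s}{1-P_s\theta(P_s)}.$$

If at least $nh_s/2$ trials visit $s$, the absolute error is at most $2|\sum_iX_i|/(nh_s)$. The opposite event has exponentially small probability, and on it the absolute error is at most $|V(s)|+\sum_iY_i$. So $\sqrt n$ times the error has bounded fourth moment. Its difference from $\sum_iX_i/(w_s\sqrt n)$ has bounded fourth moment and tends to zero in probability, and therefore in mean square.

Orthogonality across trials and dominated convergence now give

$$L^\tau(c)=E\Big\{\Big(\sum_s c_sX(s)/w_s\Big)^2\Big\},$$

where $X(s)$ is computed on one trial with the fixed parameter $\theta(P_s)$. By telescoping, $X(s)/w_s=\sum_t\delta_t\,z_{P_s}(N_t(s))/h_s$. The $\delta_t$ are martingale differences, which yields (A.1). ■

### A.2. Proof of Theorem 1 and Corollary 1b

We calculate for $0<\tau<1$. The resulting moments extend to $\tau=0$ and $\tau=1$ by dominated convergence, since $0\le z_P(k)\le k$.

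**One state.** Substituting $\theta=\theta(P)$ gives $z_P(k)=(1-\theta^k)/\tau$. For $K$ geometric($P$),

$$E\{\theta^K\}=1-\tau,\qquad E\{\theta^{2K}\}=\frac{(1-P)\theta^2}{1-P\theta^2}=\frac{(1-\tau)^2}{1-\tau^2P}.$$

Hence $E\{z_P(K)^2\}=D_\tau(P)$.

Formula (A.1) is an integral over path prefixes $(s_0,\ldots,s_t)$, in which each prefix has mass equal to its probability times $\sigma^2(s_t)$. This measure is finite and does not depend on $\tau$. Cut a prefix at its first and last visits to $s$. Its mass factors over the three pieces, so the total mass of prefixes with $k\ge1$ visits is proportional to $P_s^{k-1}$. Since $D_1=1$, this proves $L^\tau(s)=D_\tau(P_s)L^F(s)$.

**Two states.** Put $r=\rho^2$. First-step analysis gives

$$r=\frac{Q_{su}Q_{us}}{(1-Q_{ss})(1-Q_{uu})},\qquad 1-P_x=(1-Q_{xx})(1-r)\quad(x=s,u).\tag{A.2}$$

Prefixes that contain neither state contribute nothing. Divide the others into four classes $(x,y)$, according to the first and last members of $\{s,u\}$ that they contain. Normalize the measure on each class of positive mass. Let $\Gamma_\tau$ be the second-moment matrix, within a class, of

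$$\big(z_{P_s}(N_t(s)),\ z_{P_u}(N_t(u))\big).$$

It suffices to show that $b\Gamma_0-\Gamma_\tau$ is positive semidefinite in each class, where $b=1/(1-\tau\rho)$. By symmetry we need only the classes $(s,u)$ and $(s,s)$.

Within a class, the probability of a given sequence of visits to $\{s,u\}$ is proportional to the product of the corresponding entries of $Q$. Split this sequence into maximal runs of one state. The number $M$ of runs of $s$ is geometric($r$). The number of runs of $u$ is $M$ in class $(s,u)$ and $M-1$ in class $(s,s)$. Given $M$, the run lengths are independent, and those of $x$ are geometric($Q_{xx}$). By (A.2), the total length of a geometric($r$) number of such runs is geometric($P_x$).

If $\ell$ is the length of one run of $x$, then

$$\frac1{E\{\theta(P_x)^\ell\}}-1=\frac{1/\theta(P_x)-1}{1-Q_{xx}}=\frac{\tau(1-r)}{1-\tau}=\frac1{\theta(r)}-1.$$

So, given $m$ runs of $x$, the mean of $z_{P_x}(N_t(x))$ is $z_r(m)$. The matrices for the classes $(s,u)$ and $(s,s)$ are therefore

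$$\begin{pmatrix}D_\tau(P_s)&D_\tau(r)\\D_\tau(r)&D_\tau(P_u)\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}D_\tau(P_s)&C_\tau\\C_\tau&rD_\tau(P_u)\end{pmatrix},\tag{A.3}$$

where $C_\tau=E\{z_r(M)z_r(M-1)\}$. Condition on $M\ge2$ and use $z_r(k+1)=1-r\theta(r)+\theta(r)z_r(k)$ to obtain

$$C_\tau=r\big[1-r\theta(r)+\theta(r)D_\tau(r)\big]=\frac{r(2-\tau-\tau r)}{1-\tau^2r}.$$

We have $P_s,P_u\ge r$. Moreover, $bD_0(P)-D_\tau(P)$ is nondecreasing in $P$, because

$$0\le D_\tau'(P)=\frac{(1-\tau)^2}{(1-\tau^2P)^2}\le1\le bD_0'(P).$$

Replacing $P_s$ and $P_u$ by $r$ therefore subtracts a nonnegative diagonal matrix from $b\Gamma_0-\Gamma_\tau$. It is enough to treat that case.

The first matrix in (A.3) is then $D_\tau(r)$ times the all-ones matrix, and $D_\tau(r)\le D_0(r)$. The second is independent of $\tau$ if $r=0$. If $r>0$, divide its second row and second column by $\rho$. The result has eigenvectors $(1,-1)$ and $(1,1)$, with eigenvalues

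$$D_\tau(r)-\frac{C_\tau}{\rho}=\frac{(1-\rho)^2}{1-\tau\rho},\qquad
D_\tau(r)+\frac{C_\tau}{\rho}=\frac{(1+\rho)^2}{1+\tau\rho}.\tag{A.4}$$

Each is at most $b$ times its value at $\tau=0$. This proves Theorem 1.

For Corollary 1b, return to general $P_s$ and $P_u$. By (A.3), the matrices $\Gamma_0-\Gamma_1$ are

$$\begin{pmatrix}P_s&r\\r&P_u\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}P_s&r\\r&rP_u\end{pmatrix}.$$

Both are positive semidefinite if $P_sP_u\ge r$. By (A.2), $P_sP_u-r=(1-r)\det Q$. ■

### A.3. Facts Used in the Proofs of Theorems 2–4

All our lower bounds use *coin chains*. Such a chain has a *coin state*, which leads to $T$ with a reward of $\pm1$ having mean $\mu\in(-1,1)$. All other rewards are zero, and the transition probabilities do not depend on $\mu$. By (A.1), $L^F$ and $L^E$ are continuous in $\mu$.

Represent trial $i$ by its path $\omega_i$ and an independent sign $\xi_i$ of mean $\mu$. The sign is observed only if the path *pays*, that is, reaches the coin state. Write $N(s)$ for the number of visits of a path to $s$.

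Let $S$ be a statistic of $n$ trials. Conditioning on the $2^n$ possible sign vectors shows that $E_\mu\{S^2\}$ is finite either for all $\mu$ or for none. In the first case, the first two moments of $S$ are polynomials in $\mu$, and we define the *influence* of a path by

$$g_S(\omega)=\frac12\sum_{i=1}^n\Big(E_\mu\{S\mid\omega_i=\omega,\xi_i=1\}-E_\mu\{S\mid\omega_i=\omega,\xi_i=-1\}\Big).$$

The influence is linear in $S$ and vanishes on paths that do not pay. If $S=V_n^A(s)$ for an MC method, then on paying paths it is a function $g_s(N(s))$, with $g_s(0)=0$. For given $n$ and $\mu$, this function depends on the chain only through the distribution of the record for $s$.

The next lemma is a form of the projection inequality of Hájek (1968) and of the Cramér–Rao bound.

LEMMA 2: *If $S$ has a finite second moment, then*

$$\frac{d}{d\mu}E_\mu\{S\}=E\{g_S\},\qquad n\,\mathrm{Var}_\mu(S)\ge(1-\mu^2)E\{g_S^2\}.\tag{A.5}$$

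*Consequently,*

$$n\,\mathrm{Var}_\mu(S)\ge\frac{1-\mu^2}{\Pr(\text{a trial pays})}\Big(\frac d{d\mu}E_\mu\{S\}\Big)^2.\tag{A.6}$$

**Proof:** The first identity is the product rule applied to $\prod_i(1+\mu\xi_i)/2$. Jensen's inequality shows that $E\{g_S^2\}$ is finite. Let $U=\sum_ig_S(\omega_i)(\xi_i-\mu)$. Then

$$E\{U\}=0,\qquad E\{U^2\}=n(1-\mu^2)E\{g_S^2\},\qquad E\{SU\}=(1-\mu^2)E\{g_S^2\}.$$

The Cauchy–Schwarz inequality gives (A.5). Applying it again to $g_S$, which vanishes off the paying paths, gives (A.6). ■

Our guarantees are assumed only for each fixed chain, with no uniformity in $\mu$ and no unbiasedness. The next lemma supplies a parameter value at which Lemma 2 can nevertheless be used. Controlling the derivative of the bias through a bound on the risk is a classical device (Hodges & Lehmann, 1951).

LEMMA 3: *Take finitely many sequences of statistics $S_n^l$, each defined on some coin chain, and constants $\kappa_l$ and $\beta_l$. Suppose that for all $\mu$,*

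$$\limsup_n\, nE_\mu\{(S_n^l-\kappa_l\mu)^2\}\le f_l(\mu),$$

*where each $f_l$ is finite and continuous. Then for every $\epsilon\in(0,1)$ there are $n$ and $\mu$, with $|\mu|\le\epsilon$, such that*

$$nE_\mu\{(S_n^l-\kappa_l\mu)^2\}\le f_l(0)+\epsilon\ \text{ for all } l,\qquad
\Big|\sum_l\beta_l\Big(\frac d{d\mu}E_\mu\{S_n^l\}-\kappa_l\Big)\Big|\le\epsilon.$$

**Proof:** Choose a closed interval $I\subset[-\epsilon,\epsilon]$ of positive length on which $f_l\le f_l(0)+\epsilon/2$ for every $l$. Let $I_m$ be the set of $\mu\in I$ at which the first conclusion holds for all $n\ge m$. These sets cover $I$. They are closed, because each MSE is a polynomial or is identically infinite. By the Baire category theorem, some $I_m$ contains an interval $[\mu_1,\mu_2]$ with $\mu_1<\mu_2$.

At both endpoints every bias is $O(n^{-1/2})$. By the mean value theorem, the $\beta$-weighted sum of the biases has derivative $O(n^{-1/2})$ at some point of the interval. Take $n\ge m$ large enough, and take $\mu$ to be that point. ■

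### A.4. Proof of Theorem 2: The Exact Trade-Off

**Sufficiency.** By Theorem 1 and the monotonicity of $D_\tau$, Dutch MC($\tau$) has factors $D_\tau(q^2)$ and $1/(1-\tau q)$ on $\mathcal C_q$. For the stated $\tau$, the second is at most $b$, and the first equals

$$1+\frac{(1-b(1-q))_+^2}{2b-1}.$$

**Necessity of $b\ge1$.** Let $A$ have factors $a$ and $b$. Consider the chain that starts in $s$ or $u$ with equal probability, with $s$ leading to the coin state and $u$ to $T$. The difference of values is $\mu$, a trial pays with probability $1/2$, and $L^E(s-u)=2$ at $\mu=0$. Lemma 3 and (A.6) give

$$2b+\epsilon\ge2(1-\epsilon^2)(1-\epsilon)^2$$

for all $\epsilon\in(0,1)$. Hence $b\ge1$.

**A sequence of chains.** Suppose first that $q<1$. Fix $J$ and distinct state names $x_0,\ldots,x_J$. For $0\le j<J$, *chain $j$* is the following coin chain.

- A trial starts in $x_j$ with probability $q^j$, and otherwise in $T$.
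- From $x_j$ it moves to $x_{j+1}$ with probability $q$, to the coin state with probability $(1-q)q^j$, and otherwise to $T$.
- From $x_{j+1}$ it moves to $x_j$ with probability $q$, and otherwise to $T$.

Each chain is in $\mathcal C_q$, and chain 0 with $\mu=0$ is the example of Section 2.3. In chain $j$, for both $i=j$ and $i=j+1$ and all $k\ge1$,

$$\Pr(N(x_i)=k)=q^{i}q^{2(k-1)}(1-q^2),$$

$$\Pr(N(x_i)=k\text{ and the trial pays})=q^{2i}q^{2(k-1)}(1-q).$$

Thus *the record for $x_i$ has the same distribution in the chains that contain it*.

Put $\phi=1/(1+q)$ and $\pi_i=\phi q^i$. Then $V(x_i)=\pi_i\mu$, and a trial of chain $j$ pays with probability $q^j\pi_j=\pi_j^2/\phi$. Given that it pays, its two visit counts are $M$ and $M-1$, with $M$ geometric($q^2$).

At $\mu=0$, $\sigma^2$ is 1 at the coin state and 0 elsewhere. For coefficients $(c,c')$ on $(x_j,x_{j+1})$, formula (A.1) becomes

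$$\phi\, E\big\{\big(c\,z_{q^2}(M)+c'z_{q^2}(M-1)/q\big)^2\big\}.$$

By (A.3) and (A.4),

$$L^\tau(x_j)=L^\tau(x_{j+1})=\phi D_\tau(q^2),\qquad L^\tau(x_j-x_{j+1})=\frac{2\phi(1-q)^2}{1-\tau q}.\tag{A.7}$$

This also completes the proof of Corollary 1a.

**Summing the information inequalities.** Fix $\eta\in[0,1]$ and let $\Delta_i=V_n^A(x_i)-V(x_i)$. The quantity $m_i=nE_\mu\{\Delta_i^2\}$ is the same in the chains that contain $x_i$. On chain $j$ define

$$d_j=nE_\mu\{(\Delta_j-\Delta_{j+1})^2\},\qquad
y_j=\frac1{\pi_j}\,\frac d{d\mu}E_\mu\{V_n^A(x_j)-\eta V_n^A(x_{j+1})\}.$$

Apply Lemma 3 to the value and difference estimates on all $J$ chains. By (A.7), there are $n$ and $|\mu|\le\epsilon$ for which

$$m_i\le a\phi+\epsilon,\qquad d_j\le2b\phi(1-q)^2+\epsilon,\qquad|\bar y-(1-\eta q)|\le\epsilon$$

for all $i$ and $j$, where $\bar y$ is the average of the $y_j$.

On chain $j$, expanding the square and applying (A.6) gives

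$$(1-\eta)m_j-\eta(1-\eta)m_{j+1}+\eta d_j=nE_\mu\{(\Delta_j-\eta\Delta_{j+1})^2\}\ge(1-\mu^2)\phi\,y_j^2 .$$

Sum over $j$. Each of $m_1,\ldots,m_{J-1}$ receives the coefficient $(1-\eta)^2$. The coefficient of $m_0$ is at most 1, and that of $m_J$ is nonpositive. Since $\sum_jy_j^2\ge J\bar y^2$,

$$\Big((1-\eta)^2+\frac1J\Big)(a\phi+\epsilon)+\eta\big(2b\phi(1-q)^2+\epsilon\big)\ge(1-\epsilon^2)\phi\,\bar y^2 .$$

Letting $\epsilon\to0$ and then $J\to\infty$, we obtain

$$(1-\eta)^2a+2\eta(1-q)^2b\ge(1-\eta q)^2.\tag{A.8}$$

**Choosing $\eta$.** Take $\tau$ as in the theorem and $\eta=q\,\theta(q^2)$. Then

$$1-\eta=\frac{(1-q)(1+\tau q)}{1-\tau q^2},\qquad1-\eta q=\frac{1-q^2}{1-\tau q^2},$$

and (A.8) becomes

$$(1+\tau q)^2a+2q(1-\tau)(1-\tau q^2)\,b\ge(1+q)^2 .$$

If $\tau=1$, this says $a\ge1$. Otherwise $b=1/(1-\tau q)$, and it says

$$a\ge\frac{1+q^2-2\tau q^2}{1-\tau^2q^2}=D_\tau(q^2).$$

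In either case we have (2).

Finally, factors valid on $\mathcal C_1$ are valid on every $\mathcal C_q$. Letting $q\to1$ in (2) proves the case $q=1$. ■

### A.5. Proof of Theorem 3: Combining the Two Estimators

First-visit MC attains the bound by Theorem 1. For the lower bound, use chain 0 of Appendix A.4 and two auxiliary coin chains, one for each $i\in\{0,1\}$.

Auxiliary chain $i$ starts in $x_i$ with probability $q^i$, and otherwise in $T$. The state $x_i$ loops with probability $q^2$ and otherwise moves to a new state $v$. The state $v$ also loops with probability $q^2$. On leaving $v$, the trial goes to the coin state with probability $\pi_i$ and otherwise to $T$.

This chain is in $\mathcal C_q$, and its record for $x_i$ has the same distribution as in chain 0. The first-visit estimates of $x_i$ and $v$ coincide, so the hypothesis forces $L^A(x_i-v)=0$ for all $\mu$.

Let $y_i=\pi_i^{-1}\frac d{d\mu}E_\mu\{V_n^A(x_i)\}$. Apply Lemma 3 to the two values on chain 0 and to the differences on all three chains. As $\epsilon\to0$ it provides a sequence of pairs $(n,\mu)$ along which $y_0+y_1\to2$. All limits below are along this sequence.

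On a paying trial of auxiliary chain $i$, the two visit counts $K$ and $K'$ are independent and geometric($q^2$). By (A.5),

$$\mathrm{Var}\big(g_{x_i}(K)\big)\le E\{(g_{x_i}(K)-g_v(K'))^2\}\to0 .$$

The function $g_{x_i}$ is the same in chain 0. The first identity of (A.5) gives $E\{g_{x_i}(K)\}=y_i/q^i$. Hence, on a paying trial of chain 0, the influence $g_{x_0}(M)-g_{x_1}(M-1)$ of the estimated difference is within $o(1)$, in root mean square, of

$$y_0-\frac{y_1}{q}\,\mathbf 1\{M\ge2\}.$$

The second moment of this last variable is

$$y_0^2+y_1^2-2qy_0y_1\ \ge\ \tfrac12(1-q)(y_0+y_1)^2\ \to\ 2(1-q).$$

A trial of chain 0 pays with probability $\phi$. So (A.5) and (A.7) give $2b\phi(1-q)^2\ge2\phi(1-q)$, as required. ■

### A.6. Proof of Theorem 4: Three States

Choose $P\in(0,1)$ with $P\le q^2$ and $a<1+P$. Trials start in $s$, which leads to $u$ or $u'$ with equal probability. Each of these leads back to $s$ with probability $P$, and otherwise to the coin state. All revisit probabilities are at most $P$, every trial pays, and all values equal $\mu$.

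Only the coin state has $\sigma^2>0$, and on reaching it $N(s)=N(u)+N(u')$. For $\tau=0$ we have $z_{P_x}(k)/h_x=k/E\{N(x)\}$. Since $E\{N(u)\}=E\{N(u')\}=E\{N(s)\}/2$, formula (A.1) gives $L^E(c)=0$ for every $\mu$. Also $L^F(s)=1-\mu^2$.

Suppose that $L^A(c)=0$ for every $\mu$. Lemmas 2 and 3, with $\epsilon\to0$, then give a sequence of influence functions along which

$$E\{g_s(N(s))\}\to1,\qquad\limsup E\{g_s(N(s))^2\}\le a,$$

$$E\Big\{\Big(g_s(N(s))-\tfrac12g_u(N(u))-\tfrac12g_{u'}(N(u'))\Big)^2\Big\}\to0 .$$

Every pair $(N(u),N(u'))=(i,j)$ with $i+j\ge1$ has a fixed positive probability, so

$$g_s(i+j)-\tfrac12g_u(i)-\tfrac12g_{u'}(j)\to0 .$$

For $i,j\ge1$, subtract the cases $(i,0)$ and $(0,j)$, and use $g_u(0)=g_{u'}(0)=0$. This gives

$$g_s(i+j)-g_s(i)-g_s(j)\to0 .$$

The second-moment bound keeps $g_s(1)$ bounded. Along a subsequence it converges to some $\kappa$, and by induction $g_s(k)\to\kappa k$ for every $k$. The same bound gives uniform integrability, so $\kappa E\{N(s)\}=1$. Since $N(s)$ is geometric($P$), Fatou's lemma yields

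$$a\ge\frac{E\{N(s)^2\}}{(E\{N(s)\})^2}=1+P,$$

a contradiction. Hence $L^A(c)>0$ for some $\mu$. ■
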